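# Lower Bounds for Learning the Best Scaling of Variables in the Conjugate Gradient Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

A diagonal scaling of variables can accelerate the conjugate gradient method by reducing the condition number or by clustering the spectrum. Efficient algorithms are known for the first task. We prove that, in high dimension and in the worst case, the second effect is out of reach of every method that uses only function values and gradients. This includes randomized methods with unlimited memory and exact arithmetic. We consider underdetermined least squares functions whose Hessians have nonzero eigenvalues in $[1,\kappa]$ and which the conjugate gradient method minimizes in two iterations after an unknown diagonal scaling. When the dimension exceeds a large fixed power of $k\kappa$, the best error guarantee for $k$ gradient evaluations on this class equals the classical Chebyshev bound for the unscaled method, up to a factor close to one. We also construct strongly convex quadratic functions of $n$ variables, with polynomially bounded condition number, that are minimized in three iterations after scaling. On them, with high probability, $n^{c}$ evaluations remove at most a fraction $1/n$ of the initial error, where $c>0$ is a small absolute constant.

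**Keywords:** conjugate gradient method; variables scaling; diagonal preconditioning; eigenvalue clustering; oracle complexity

## 1. Introduction

Large least squares problems and linear systems arise in regression, in inverse problems and inside Newton-type methods. When the dimension rules out a full metric matrix, the usual tool is the conjugate gradient method (CGM) [1], applied after a diagonal scaling of the variables.

In this paper, we study the minimization of a convex quadratic function on $R^n$ by methods that see it only through values, gradients or matrix–vector products. We ask whether such a method can do nearly as well as the CGM does under the best scaling.

The question is suggested by the work of Tovbis, Krutikov and Kazakovtsev [2]. They retain the diagonal of Shor's space dilation [3], update it from gradient differences and insert it into the Hestenes–Stiefel method. The combination performs well on their tests. They note, however, that it gives up conjugacy, and their convergence estimate covers only the gradient version. An ideal method of this type would learn the scaling and also keep the ability of the CGM to exploit the scaled spectrum.

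A scaling helps the CGM in two ways [4]. First, it may reduce the condition number. Optimal scalings in this sense are studied in [5,6], and gradient methods that learn them are given in [7,8]. In Ref. [9], a scaling within a constant factor of the optimal condition number $\kappa_*$ is computed in the time of $\kappa_*^{3/2}$ matrix–vector products, up to logarithmic factors. This holds for positive definite systems and for the least squares problems considered below.

Second, a scaling may cluster the spectrum. The CGM needs at most as many iterations as there are distinct nonzero eigenvalues, whatever the condition number. The experiments in [10] confirm that the scaling with the best condition number is often not the best one for the CGM. To our knowledge, it was not known whether the latter can be matched.

Lower bounds for quadratic minimization are classical for deterministic methods [11] and have been extended to randomized methods in [12–16]. These bounds concern general quadratic functions. They do not address functions that are known to become easy after a scaling.

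The main contribution of this paper is a negative answer to the question above, in dimension polynomially large in the other parameters.

1. For least squares functions, the guarantee that some scaling makes the CGM terminate in **two** iterations does not help in the worst case. The optimal error remains the Chebyshev bound, including its constant (Theorem 1).
2. For strongly convex quadratic functions, termination in **three** iterations after scaling is compatible with almost no progress during $n^{\Omega(1)}$ evaluations (Theorem 2).

The proof plants a small random set of special rows in a Gaussian matrix. The covariance of the ordinary rows has the worst spectrum for the CGM, while that of the special rows has two eigenvalues. The two covariances give the same weight to every eigenspace of the first, and we show that adaptive products cannot detect the special rows. Scaling these rows up produces the two-point spectrum. We borrow the reduction to block Krylov subspaces from [13], the extremal spectrum from the classical analysis of the CGM [17], and a likelihood ratio calculation of the kind used for sparse mixtures [18]. The versions needed here are proved in full.

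The paper is structured as follows. Section 2 describes the methods and states the results. Section 3 constructs the test functions, and Section 4 shows that their scaling cannot be detected. Section 5 estimates the convergence rate of arbitrary methods on them. Section 6 treats strongly convex functions. Section 7 discusses the results, and Section 8 concludes.

## 2. Conjugate Gradient Method with Variable Scaling

We write $(x,y)$ for the scalar product and $Sp$ for the trace. The Euclidean and spectral norms are denoted by $\|\cdot\|$, and the Frobenius norm by $\|\cdot\|_F$. For a fixed diagonal matrix $H\succ0$ and $g_t=\nabla f(x_t)$, the scaled Hestenes–Stiefel method is

$$x_{t+1}=x_t-\alpha_td_t,\quad \alpha_t=\operatorname*{argmin}_\alpha f(x_t-\alpha d_t),\quad d_0=Hg_0,\quad d_{t+1}=Hg_{t+1}-\frac{(Hg_{t+1},g_{t+1}-g_t)}{(d_t,g_{t+1}-g_t)}d_t. \tag{1}$$

Let $f$ be a convex quadratic function with Hessian $A$ and a minimum point. If $H^{1/2}AH^{1/2}$ has $m$ distinct nonzero eigenvalues, then (1) reaches the minimum from any initial point in at most $m$ iterations [4].

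We first consider the functions

$$f(x)=\tfrac12\|V^Tx-u\|^2,\qquad V\in R^{n\times r},\quad \|u\|=1,\quad x_0=0. \tag{2}$$

**Condition 1.** *The eigenvalues of $V^TV$ lie in $[1,\kappa]$, and there is a diagonal matrix $H\succ0$ such that $V^THV$ has two distinct eigenvalues.*

Under Condition 1, the minimum value of (2) is zero. Method (1) attains it in two iterations, since $A=VV^T$ and the nonzero eigenvalues of $H^{1/2}AH^{1/2}$ are those of $V^THV$.

A *$k$-step method* knows $u$ and $\kappa$, but not $V$ or $H$. For $t=1,\dots,k$, it chooses $y_t\in R^r$ and receives $Vy_t$, then chooses $x_t\in R^n$ and receives $V^Tx_t$. Its output is $x_k$. The choices are arbitrary Borel functions of the earlier answers and of a random seed. The list of queries and answers is called the *transcript*.

Since $\nabla f(x)=V(V^Tx-u)$, this definition covers every method that evaluates $f$ and $\nabla f$ at $x_0$ and at $k-1$ further points, and then outputs an arbitrary point. An exact line search costs one additional evaluation.

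Let $T_k$ be the Chebyshev polynomial of degree $k$. The Chebyshev iteration is a $k$-step method that ignores the scaling. Like $k$ iterations of the unscaled CGM, it guarantees [4]

$$f(x_k)\le\Delta_k(\kappa)f(x_0),\qquad \Delta_k(\kappa)=T_k\Big(\frac{\kappa+1}{\kappa-1}\Big)^{-2}. \tag{3}$$

**Theorem 1.** *There is an absolute constant $c$ with the following property. Let $\kappa\ge2$, $k\ge1$, $0<\theta<1$ and $n\ge(ck\kappa/\theta)^{160}$. Then there is a probability distribution on functions (2) satisfying Condition 1 such that, for every $k$-step method,*

$$f(x_k)\ge(1-\theta)\,\Delta_k(\kappa)\,f(x_0) \tag{4}$$

*with probability at least $1-\theta$.*

The Hessians in Theorem 1 are singular. The next result concerns strongly convex functions

$$f(x)=\tfrac12(x,Ax)-(b,x),\qquad A\succ0,\quad x_0=0,\quad f^*=\min f. \tag{5}$$

**Theorem 2.** *There are absolute constants $c$ and $c'$ with the following property. Let $k\ge2$, $0<\theta<1$ and $n\ge(ck^2/\theta)^{160}$. Then there is a random $n\times n$ matrix $A\succ0$ such that:*

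*(a) its condition number is at most $n^{c'}$, and $H^{1/2}AH^{1/2}$ has exactly three distinct eigenvalues for some diagonal $H\succ0$;*

*(b) for every fixed $b\ne0$ and every randomized method that knows $b$, computes $k-1$ adaptive products with $A$ and outputs $x_k$, with probability at least $1-\theta$,*

$$f(x_k)-f^*\ge(1-1/n)\,(f(x_0)-f^*). \tag{6}$$

We have not tried to optimize the exponent 160.

## 3. Test Functions with a Hidden Scaling

In Sections 3–6, $M$ is an integer exceeding a sufficiently large absolute constant, and

$$k\le M,\quad \tfrac32\le\kappa\le M,\quad n\ge M^{160},\quad s=M^6,\quad r=2s(k+1)\le4M^7,\quad N=M^{31},\quad \gamma=n^{-1/4}. \tag{7}$$

All constants in $O(\cdot)$ are absolute. *With high probability* means with probability $1-O(1/M)$. We abbreviate $\Delta=\Delta_k(\kappa)$.

Let $\sigma(\lambda)=(2\lambda-\kappa-1)/(\kappa-1)$, and define $\lambda_0,\dots,\lambda_k\in[1,\kappa]$ by $\sigma(\lambda_j)=\cos(j\pi/k)$. Then $\lambda_j+\lambda_{k-j}=\kappa+1$ and $\kappa\le\lambda_j\lambda_{k-j}\le\kappa^2$. For an orthogonal $s\times s$ matrix $J$, form the block diagonal $r\times r$ matrices

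$$C=\bigoplus_{j=0}^k\begin{pmatrix}\lambda_jI&0\\0&\lambda_{k-j}I\end{pmatrix},\qquad G=\bigoplus_{j=0}^k\begin{pmatrix}I&\rho_jJ\\ \rho_jJ^T&I\end{pmatrix},\qquad \rho_j=\Big(1-\frac{\kappa}{\lambda_j\lambda_{k-j}}\Big)^{1/2}. \tag{8}$$

The eigenvalues of $G$ are $1\pm\rho_j$, and $1-\rho_j\ge(1-\rho_j^2)/2\ge1/(2\kappa)$. Conjugation by $\mathrm{diag}(I,J)$ turns each block of $C^{1/2}GC^{1/2}$ into $s$ copies of a $2\times2$ matrix with trace $\kappa+1$ and determinant $\kappa$. Thus,

$$(2\kappa)^{-1}I\preceq G\preceq2I,\qquad Sp\,G=r,\qquad Sp(CG)=Sp\,C,\qquad \operatorname{spec}(C^{1/2}GC^{1/2})=\{1,\kappa\}. \tag{9}$$

Let $L_j$ be the Lagrange basis polynomials for the nodes $\lambda_j$, and put $\mu_j=\Delta^{1/2}|L_j(0)|$. The signs of $L_j(0)$ alternate, as do the values $T_k(\sigma(\lambda_j))=\pm1$. Hence $\sum_j|L_j(0)|=\Delta^{-1/2}$. By the barycentric formula for these nodes [19], $|L_j(0)|$ is proportional to $1/\lambda_j$, with an extra factor $1/2$ at the two end nodes. Consequently,

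$$\sum_j\mu_j=1,\qquad \mu_j\ge\frac1{2M^2},\qquad \Delta^{1/2}|\varphi(0)|\le\sum_j\mu_j|\varphi(\lambda_j)|\quad\text{if }\deg\varphi\le k. \tag{10}$$

Denote by $\Pi_j$ the projector onto the $2s$-dimensional eigenspace of $C$ for $\lambda_j$. Fix a unit vector $u$ with $\|\Pi_ju\|^2=\mu_j$ for all $j$.

**Algorithm 1** (generation of a test function)

1. Draw a uniformly distributed orthogonal matrix $J$ and form $G$ by (8).
2. Include each index $i\in\{1,\dots,n\}$ in a set $S$ independently with probability $p=N/n$.
3. Draw the rows $z_i$ of $Z\in R^{n\times r}$ independently, from $\mathcal N(0,G)$ if $i\in S$ and from $\mathcal N(0,I)$ otherwise. Set $V=n^{-1/2}ZC^{1/2}$.
4. Draw $O$ uniformly among the orthogonal matrices with $Ou=u$. Give the method access to $VO^T$ in place of $V$.

Step 4 does not change the function (2). It only conceals the eigenvectors of $C$.

We call this distribution the *planted model*. In the *reference model*, all rows in Step 3 are drawn from $\mathcal N(0,I)$. Expectation in the reference model is denoted by $E_0$. For a matrix $X$ with $n$ rows, $X_S$ consists of the rows with indices in $S$.

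**Lemma 1.** *In the planted model, with high probability, $N/2\le|S|\le2N$,*

$$\|Z^TZ/n-I\|_F\le\gamma, \tag{11}$$

*and there is a diagonal matrix $H$ such that*

$$V^THV=C^{1/2}GC^{1/2},\qquad H_{i,i}=M^{-13}\ \ (i\notin S),\qquad H_{i,i}=(1+O(1/M))\,\frac n{|S|}\ \ (i\in S). \tag{12}$$

*Inequality (11) also holds with high probability in the reference model.*

**Proof of Lemma 1.** The bounds on $|S|$ follow from Chebyshev's inequality. Fix $J$ and such an $S$. The mean square of the left side of (11) is $O(r^2/n+N^2r/n^2)$ in both models, so (11) follows from Markov's inequality.

The vectors $\zeta_i=G^{-1/2}z_i$, $i\in S$, are independent and standard Gaussian. Define a matrix $\Sigma$ and an operator $\Gamma$ on symmetric matrices by

$$\Sigma=\frac1{|S|}\sum_{i\in S}\zeta_i\zeta_i^T,\qquad \Gamma(B)=\frac1{|S|}\sum_{i\in S}(\zeta_i,B\zeta_i)\,\zeta_i\zeta_i^T.$$

Since $E\Gamma(B)=2B+(Sp\,B)I$, we have $E\Gamma\succeq2\,\mathrm{Id}$ in the trace scalar product. The summands of $\Gamma$ have Hilbert–Schmidt norms $\|\zeta_i\|^4$. Therefore

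$$E\|\Gamma-E\Gamma\|^2=O(r^4/N)=O(M^{-3}),\qquad E\|\Sigma-I\|_F^2=O(r^2/N)=O(M^{-17}).$$

Also, $\|\zeta_i\|^2>2r$ has probability at most $e^{-r/8}$. Hence, with high probability, $Z$ belongs to the set $\Omega=\Omega(J,S)$ defined by (11) and

$$\Gamma\succeq\mathrm{Id},\qquad \|\Sigma-I\|_F\le M^{-8},\qquad \max_{i\in S}\|\zeta_i\|^2\le2r.$$

On $\Omega$, put $h=M^{-13}$, set $H_{i,i}=h$ for $i\notin S$, and let

$$B=\Gamma^{-1}\Big(I-\Sigma-h\,G^{-1/2}\frac{Z^TZ}nG^{-1/2}\Big),\qquad H_{i,i}=h+\frac n{|S|}\big(1+(\zeta_i,B\zeta_i)\big)\quad(i\in S). \tag{13}$$

Then

$$Z^THZ/n=hZ^TZ/n+G^{1/2}(\Sigma+\Gamma(B))G^{1/2}=G.$$

Moreover, $\|B\|_F\le M^{-8}+4h\kappa\sqrt r\le2M^{-8}$, and so $|(\zeta_i,B\zeta_i)|\le16/M$. This proves (12). $\square$

By (9) and (12), the scaling $H$ leaves only the two nonzero eigenvalues $1$ and $\kappa$. It has almost no effect on their ratio.

## 4. On the Impossibility of Detecting the Hidden Scaling

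We begin with procedures that multiply by $Z$ on one side only.

**Lemma 2.** *Let a deterministic procedure choose orthonormal vectors $y_1,\dots,y_k$ adaptively and receive $Zy_1,\dots,Zy_k$. The distributions of its transcript $\tau$ in the two models are at total variation distance $O(1/M)$. If $X=X(\tau)$ is an $n\times k$ matrix with orthonormal columns, then in the planted model, with high probability,*

$$\|X_S\|_F\le M^{17}n^{-3/8}. \tag{14}$$

**Proof of Lemma 2.** Put $Y=[y_1,\dots,y_k]$, $G_Y=Y^TGY$ and $\omega_i=Y^Tz_i$. In the reference model, $\tau$ is independent of $J$, and the $\omega_i$ are standard Gaussian. Given $\tau$, the components of the rows orthogonal to $Y$ are independent and standard Gaussian.

Let $\ell_i$ be the ratio of the densities of $\mathcal N(0,G_Y)$ and $\mathcal N(0,I)$ at $\omega_i$. Integrating out the unobserved components shows that, for given $J$ and $S$, the likelihood ratio of $\tau$ is $\prod_{i\in S}\ell_i$. In particular, $E_0\ell_i=1$. Averaging over $S$, we obtain the likelihood ratio $\ell$ of the pair $(J,\tau)$ and the posterior probabilities in the planted model:

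$$\ell=\prod_{i=1}^n\big(1+p(\ell_i-1)\big),\qquad P(i\in S\mid J,\tau)=\frac{p\ell_i}{1-p+p\ell_i}\le2p\ell_i. \tag{15}$$

For unit vectors $y,y'$, formula (8) gives $(y,(G-I)y')=Sp(J^TK)$, where $K$ depends only on $y,y'$. By the Cauchy–Schwarz inequality, $\|K\|_F\le1$. The mean square of this expression over $J$ is $\|K\|_F^2/s$. Thus $E_0\|G_Y-I\|_F^2\le k^2/s$, and in the reference model the inequality

$$\|G_Y-I\|\le\frac1{10k} \tag{16}$$

fails with probability at most $100k^4/s=O(1/M)$.

For fixed $J$, stop the procedure just before the first query at which the vectors chosen so far would violate (16). Let $\tilde\ell_i$ and $\tilde\ell$ be the likelihood ratios for the stopped procedure. They satisfy the same product formula and $E_0\tilde\ell_i=1$. They coincide with $\ell_i$ and $\ell$ whenever (16) holds for the full matrix $Y$. The formula for the Gaussian density gives

$$\tilde\ell_i\le\exp\Big(\frac1{18}+\frac{\|\omega_i\|^2}{20k}\Big),\qquad E_0\tilde\ell_i^{\,5}\le e^{5/18}\Big(1-\frac1{2k}\Big)^{-k/2}\le2. \tag{17}$$

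In particular, $E_0(\tilde\ell_i-1)^2\le1$. Since $-\ln(1+a)\le-a+a^2$ for $a\ge-1/2$, we find

$$E_0[-\ln\tilde\ell]\le np^2=N^2/n.$$

By Pinsker's inequality, $E_0(1-\tilde\ell)_+\le N/\sqrt n$. Therefore, the total variation distance between the two distributions of $(J,\tau)$ is $E_0(1-\ell)_+=O(1/M)$.

By (17), the event $\max_i\tilde\ell_i>n^{1/4}$ has reference probability at most $2n^{-1/4}$. Hence $\max_i\ell_i\le n^{1/4}$ with high probability in the reference model, and therefore in the planted model as well. On this event, (15) yields

$$E\big[\|X_S\|_F^2\mid J,\tau\big]\le2pn^{1/4}k\le2M^{32}n^{-3/4}.$$

Markov's inequality proves (14). $\square$

Products with $Z^T$ mix the rows, so the likelihood ratio no longer factorizes. We handle them by a coupling that moves the special rows only slightly.

**Theorem 3.** *Under (7), for every $k$-step method, the distributions of the transcript in the planted and reference models are at total variation distance $O(1/M)$.*

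**Proof of Theorem 3.** Fix the seed and the matrix $O$. Since $C$ is known, we may assume that the method receives $Zy_t$ and $Z^Tx_t$. By orthogonalization, adding a dummy query when necessary, we may also assume that the $y_t$ are orthonormal and that the $x_t$ are orthonormal. Let $P_t$ and $Q_t$ be the projectors onto the spans of $x_1,\dots,x_t$ and $y_1,\dots,y_t$, respectively.

Let $\nu_0$ be the probability measure under which $(J,S)$ is drawn as in Algorithm 1 and $Z',Z''$ are standard Gaussian matrices, all independently. Run the method with the answers

$$(I-P_{t-1})Z'y_t+P_{t-1}Z''y_t\qquad\text{and}\qquad Q_tZ'^Tx_t+(I-Q_t)Z''^Tx_t. \tag{18}$$

Then define

$$Z=Z'+XW^T,\qquad X=[x_1,\dots,x_k],\quad W=[w_1,\dots,w_k],\quad w_t=(I-Q_t)(Z''-Z')^Tx_t. \tag{19}$$

Direct substitution shows that the answers (18) equal $Zy_t$ and $Z^Tx_t$.

We claim that $Z$ is standard Gaussian under $\nu_0$. The new information in the first answer in (18) is the projection of $Z'$ onto the subspace $\{vy_t^T:P_{t-1}v=0\}$. In the second answer, it is the projection of $Z''$ onto $\{x_tw^T:Q_tw=0\}$. These $2k$ subspaces are mutually orthogonal, and each is determined by the earlier projections. The matrix $Z$ has these projections and agrees with $Z'$ on the remaining orthogonal complement. Given the earlier components, each component is standard Gaussian in its subspace. The same would be true with $Z''=Z'$, in which case $Z=Z'$. This proves the claim.

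Let

$$\Lambda(Z)=\prod_{i\in S}(\det G)^{-1/2}\exp\big(-\tfrac12(z_i,(G^{-1}-I)z_i)\big),\qquad d\nu=\Lambda(Z)\,d\nu_0,\qquad d\nu'=\Lambda(Z')\,d\nu_0.$$

Under $\nu_0$, both $Z$ and $Z'$ are standard Gaussian and independent of $(J,S)$. So $\nu$ and $\nu'$ are probability measures. The transcript has its reference distribution under $\nu_0$ and its planted distribution under $\nu$.

Under $\nu'$, the matrix $Z'$ follows the planted model and $Z''$ is independent of it. For fixed $Z''$, the answers (18) use $Z'$ only through the products $Z'y_t$. By Lemma 2, the transcript distributions under $\nu'$ and $\nu_0$ differ by $O(1/M)$, and (14) holds with high probability under $\nu'$. It remains to compare $\nu'$ with $\nu$.

Write

$$w_t=(I-Q_t)Z''^Tx_t-\sum_{i\notin S}x_{t,i}(I-Q_t)z_i'-\sum_{i\in S}x_{t,i}(I-Q_t)z_i'.$$

Under $\nu'$, the first term is standard Gaussian in a subspace, given $Z'$ and the earlier answers. The second term is centered Gaussian with covariance at most $I$, given $J$, $S$, $Z''$ and $Z'y_1,\dots,Z'y_t$. The third has norm at most $\|Z'_S\|_F$, whose mean square is $Nr$. Thus $E\|w_t\|^2\le9Nr$.

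With high probability under $\nu'$, we therefore have $\|W\|_F\le M^{20}$ and $\|Z'_S\|_F\le M^{20}$. Together with (14) and (19), this gives $\|Z_S-Z'_S\|_F\le M^{37}n^{-3/8}\le1$. By (9) and (7),

$$\Big|\ln\frac{\Lambda(Z)}{\Lambda(Z')}\Big|\le\kappa\,\|Z_S-Z'_S\|_F\,\big(2\|Z'_S\|_F+1\big)\le3M^{58}n^{-3/8}\le3M^{-2}.$$

Hence the total variation distance between $\nu'$ and $\nu$, which equals $\int(1-\Lambda(Z)/\Lambda(Z'))_+\,d\nu'$, is $O(1/M)$. $\square$

## 5. On the Convergence Rate of Arbitrary Methods on the Test Functions

For $\xi_1,\dots,\xi_k\in R^n$, $\eta_1,\dots,\eta_k\in R^r$ and $A=VV^T$, denote

$$\mathcal K(V,\xi,\eta)=\operatorname{span}\{A^iVu,\ A^i\xi_l,\ A^iV\eta_l:\ 0\le i<k,\ 1\le l\le k\}.$$

Pairs of orthogonal matrices $(O_1,O_2)$ with $O_2u=u$ act by

$$(V,\xi,\eta)\mapsto(O_1VO_2^T,\ O_1\xi,\ O_2\eta).$$

Below, *invariant* refers to this action. The next lemma is a two-sided form of the reduction in [13].

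**Lemma 3.** *Let a deterministic $k$-step method be applied to a random matrix $V$ with an invariant distribution. One can construct random vectors $\xi_l,\eta_l$ such that $x_1,\dots,x_k\in\mathcal K(V,\xi,\eta)$ almost surely. Moreover, every invariant event has the same probability as when the $\xi_l,\eta_l$ are standard Gaussian and independent of $V$ and of each other.*

**Proof of Lemma 3.** Start with $\mathcal X_0=\{0\}$ and $\mathcal Y_0=\operatorname{span}\{u\}$. In round $t$, choose $\eta_t$ and reveal $V$ on $\mathcal Y_t$, then choose $\xi_t$ and reveal $V^T$ on $\mathcal X_t$, where

$$\mathcal Y_t=\mathcal Y_{t-1}+V^T\mathcal X_{t-1}+\operatorname{span}\{\eta_t\},\qquad \mathcal X_t=\mathcal X_{t-1}+V\mathcal Y_t+\operatorname{span}\{\xi_t\}.$$

Then $\mathcal X_k\subset\mathcal K$. We will ensure that $y_t\in\mathcal Y_t$ and $x_t\in\mathcal X_t$, so that the revealed data always determine the next query.

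The subspace $U=\mathcal Y_{t-1}+V^T\mathcal X_{t-1}$ is the span of all vectors of $R^r$ seen before $\eta_t$. To obtain $\eta_t$, take a fresh standard Gaussian vector and keep its component in $U$. Turn its component in $U^\perp$ to the direction of the component of $y_t$ in $U^\perp$, if the latter is nonzero. Construct $\xi_t$ from $x_t$ in the same way, with $U=\mathcal X_{t-1}+V\mathcal Y_t$.

At every stage, the conditional distribution of $V$ is invariant under the pairs $(O_1,O_2)$ that fix all vectors seen so far. This follows by induction. Indeed, conditioning a distribution invariant under a compact group on the value of an equivariant map gives a distribution invariant under the stabilizer of that value.

Now condition on the data revealed before $\eta_t$. Let $O_2$ be an independent, uniformly distributed orthogonal map fixing $U$ pointwise. It leaves the earlier vectors unchanged. The pair $(VO_2^T,O_2\eta_t)$ is distributed as $V$ together with an independent standard Gaussian vector. The same argument applies to $\xi_t$.

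Thus, in the expectation of a bounded invariant function, the last vector can be replaced by a fresh Gaussian one. Integrating it out leaves an invariant function of $V$ and the earlier vectors. Backward induction completes the proof. $\square$

**Theorem 4.** *Under (7), for every $k$-step method applied to the planted model, with high probability all $x\in\operatorname{span}\{x_1,\dots,x_k\}$ satisfy*

$$\|V^Tx-u\|^2\ge\Big(1-\frac4M\Big)\Delta,\qquad \|V^Tx\|^2\ge\frac{\Delta}{16n}\|x\|^2. \tag{20}$$

**Proof of Theorem 4.** This event is determined by the transcript. By Theorem 3, it suffices to treat the reference model. Fix the seed.

In the reference model, $VO^T$ has an invariant distribution. The event that (20) holds on all of $\mathcal K$ is invariant. By Lemma 3, we may therefore take the $\xi_l,\eta_l$ independent and standard Gaussian, omit $O$, and prove (20) for all $x\in\mathcal K$.

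Assume (11). Put $C'=V^TV$, $v_0=u$, $v_l=V^T\xi_l/\sqrt{2s}$ and $v_{k+l}=\eta_l/\sqrt{2s}$ for $1\le l\le k$. For each $j$, consider the Gram matrix of the vectors

$$\Pi_jv_0/\sqrt{\mu_j},\qquad \Pi_jv_l/\sqrt{\lambda_j},\qquad \Pi_jv_{k+l}\qquad(1\le l\le k).$$

The first is a fixed unit vector. Given $V$, the others are independent centered Gaussian vectors with covariances between $(1-\gamma)\Pi_j/(2s)$ and $(1+\gamma)\Pi_j/(2s)$. Each Gram entry therefore deviates from the corresponding entry of $I$ with mean square $O(M^{-6})$, and there are $O(M^3)$ entries in total. With high probability, all these Gram matrices are within $1/M$ of $I$ in norm, and all $\|\xi_l\|\le2\sqrt n$. We assume this from now on. In particular, $\|v_l\|\le2M$ for all $l$.

Let $x\in\mathcal K$ and $\alpha\in\{0,1\}$. Since $V^TA^i=C'^iV^T$, there are polynomials $\varphi_l$ of degree at most $k$ such that

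$$V^Tx-\alpha u=\sum_{l=0}^{2k}\varphi_l(C')v_l,\qquad \varphi_0(0)=-\alpha,\qquad x-\frac1{\sqrt{2s}}\sum_{l=1}^k\varphi_l(0)\xi_l\in\operatorname{range}V. \tag{21}$$

Define $m\ge0$ by

$$m^2=\sum_j\Big(\mu_j\varphi_0(\lambda_j)^2+\sum_{l\ge1}\varphi_l(\lambda_j)^2\Big).$$

The bounds on the Gram matrices and $\lambda_j\ge1$ give

$$\Big\|\sum_l\varphi_l(C)v_l\Big\|^2=\sum_j\Big\|\sum_l\varphi_l(\lambda_j)\Pi_jv_l\Big\|^2\ge\Big(1-\frac1M\Big)m^2. \tag{22}$$

We next replace $C$ by $C'$. By (10), $|\varphi_l(\lambda_j)|\le2Mm$ for all $l$ and $j$. By discrete orthogonality at the Chebyshev nodes [19], the coefficients of $\varphi_l$ in the basis $T_i(\sigma(\lambda))$ are at most $4Mm$ in absolute value. By (11),

$$\|\sigma(C')-\sigma(C)\|_F\le\frac{2\kappa\gamma}{\kappa-1}\le6\gamma.$$

On $[-1-6\gamma,1+6\gamma]$ we have $|T_i'|\le2i^2$ for $i\le k$. A Lipschitz function applied to symmetric matrices keeps its Lipschitz constant in the Frobenius norm, as is seen by taking entries between the two eigenbases. Hence $\|\varphi_l(C')-\varphi_l(C)\|=O(M^4\gamma)m$. The sum in (22) thus changes by a vector of norm $O(M^6\gamma)m\le m/M$. We obtain

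$$\|V^Tx-\alpha u\|\ge(1-2/M)\,m. \tag{23}$$

For $\alpha=1$, relations (10) give $m\ge\sum_j\mu_j|\varphi_0(\lambda_j)|\ge\Delta^{1/2}$. This proves the first inequality in (20).

For $\alpha=0$, relations (10) give $|\varphi_l(0)|\le\Delta^{-1/2}m$ for $l\ge1$. By (21) and (23), the component of $x$ in $\ker V^T$ has norm at most $\sqrt{n/\Delta}\,m\le2\sqrt{n/\Delta}\,\|V^Tx\|$. By (11), its component in the range of $V$ has norm at most $2\|V^Tx\|$. This proves the second inequality. $\square$

**Proof of Theorem 1.** Take $M=\lfloor ck\kappa/\theta\rfloor$. Run Algorithm 1 with $\kappa'=\kappa(1-\gamma)/(1+\gamma)\ge3/2$ in place of $\kappa$. Condition on the event of Lemma 1, which changes probabilities by $O(1/M)$. Divide $V$ by the known constant $\sqrt{1-\gamma}$. By (9), (11) and (12), Condition 1 now always holds.

Since $f(x_0)=1/2$, Theorem 4 gives $f(x_k)\ge(1-4/M)\Delta_k(\kappa')f(x_0)$ with high probability. Finally,

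$$\Delta_k(\kappa)=\cosh^{-2}\Big(k\ln\frac{\sqrt\kappa+1}{\sqrt\kappa-1}\Big).$$

The logarithm here has a bounded derivative with respect to $\ln\kappa$ for $\kappa\ge3/2$. Therefore $\Delta_k(\kappa')\ge(1-O(k\gamma))\Delta_k(\kappa)$. For sufficiently large $c$, this proves (4). $\square$

## 6. Strongly Convex Functions with a Hidden Scaling

The matrix $VV^T+\varepsilon H^{-1}$ is positive definite and has three distinct eigenvalues after scaling. However, $H$ depends on $S$, and a method working in exact arithmetic might read $S$ from the remote digits of the answers. We show that this does not help it when $\varepsilon$ is polynomially small.

Fix $J$ and $S$ with $N/2\le|S|\le2N$. On $\Omega(J,S)$, the diagonal entries of $D(V)=H^{-1}$ lie in $[1/n,n]$. They are Lipschitz functions of $V$ with constant $n^{O(1)}$. Indeed, (13) involves only polynomials of degree at most four in $Z$ and the inversion of $\Gamma$, while $\|Z\|_F\le n$ and $\|\Gamma^{-1}\|\le1$ on $\Omega$.

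Extend these entries to all $V$, keeping their Lipschitz constant and the range $[1/n,n]$. For the remaining sets $S$, put $D=I$. Define

$$A_0=VV^T,\qquad A_\varepsilon=VV^T+\varepsilon D(V),\qquad \varepsilon=n^{-c_1}, \tag{24}$$

where $c_1$ is a sufficiently large absolute constant.

A procedure making $k$ products with a matrix $A$ has a transcript $\tau(A)=(X,Y)$, where $Y=AX$. Call a pair $(X,Y)$ *regular* if $(Xa,Ya)>n^{-2}\|Xa\|^2$ for all $a\ne0$. Regular pairs form an open set.

**Lemma 4.** *In the planted model, for every procedure making $k$ adaptive products,*

$$P\big(\tau(A_\varepsilon)\text{ is regular}\big)\ge P\big(\tau(A_0)\text{ is regular}\big)-2/n.$$

**Proof of Lemma 4.** Fix the seed, $J$ and $S$. Since $P(\|V\|_F>n)\le\kappa r/n^2\le1/n$, it suffices to prove that

$$P(\tau(A_\varepsilon)\in\mathcal B)\ge(1-1/n)\,P(\tau(A_0)\in\mathcal B,\ \|V\|_F\le n) \tag{25}$$

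for all Borel sets $\mathcal B$ of regular pairs.

First, let the queries $X$ be fixed in advance. We may assume that they are orthonormal. For $a=1,2$, let

$$\mathcal U_a=\{V:\ \|V\|_F\le an,\ \ X^TVV^TX\succeq(an)^{-2}I\}.$$

On $\mathcal U_2$, put $Y=A_0X$, $Y_\varepsilon=A_\varepsilon X$, $F=X^TY$ and $F_\varepsilon=X^TY_\varepsilon\succeq F$. Define

$$K=V^TXF^{-1/2},\qquad \Psi(V)=\big(Y_\varepsilon F_\varepsilon^{-1/2}-YF^{-1/2}\big)K^T,\qquad \Phi(V)=V+\Psi(V).$$

We have $K^TK=I$, $\Phi(V)^TX=KF_\varepsilon^{1/2}$ and $\Phi(V)K=Y_\varepsilon F_\varepsilon^{-1/2}$. Hence

$$\Phi(V)\Phi(V)^TX=A_\varepsilon X. \tag{26}$$

Regard $\Psi$ as a smooth function of four independent arguments $V,Y,F$ and $\varepsilon D$. It vanishes when the last argument is zero. Its first and second derivatives are bounded by $n^{O(1)}$ on the convex set where the arguments are polynomially bounded, $F\succeq(2n)^{-2}I$ and $\varepsilon D\succeq0$. So, on $\mathcal U_2$, both $\|\Psi\|_F$ and the Lipschitz constant of $\Psi$ are at most $\delta=\varepsilon n^{O(1)}$. The exponent here does not depend on $c_1$.

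Extend $\Psi$ to all matrices with the same two bounds, using Kirszbraun's theorem [20] followed by projection onto a ball. Then $\Phi$ is a bi-Lipschitz bijection. Its inverse moves points by at most $\delta\le1/(2n)$, and so maps $\mathcal U_1$ into $\mathcal U_2$. By (26), $\Phi^{-1}$ maps the event on the right of (25) into the event on the left.

The Jacobian of $\Phi^{-1}$ is at least $(1+\delta)^{-nr}$ in absolute value. On $\mathcal U_1$, this map changes the logarithm of the Gaussian density of $V$ by at most $\delta n^{O(1)}$. For large $c_1$, the change of variables formula gives (25).

We pass to adaptive queries in three stages.

1. Suppose that the queries take countably many values. The event that the procedure asks a given $X$ is a Borel condition on $AX$. So (25) follows by summation over $X$.
2. Suppose that the query rules are continuous. Round the queries to a grid whose mesh tends to zero. The transcripts converge for every matrix. Hence the inequality between the two measures in (25) passes to the limit for nonnegative continuous test functions with compact support in the regular set. It therefore holds for all $\mathcal B$.
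3. For Borel rules, by inner regularity it suffices to treat compact sets $\mathcal B$ of pairs consistent with the rules. On the answer histories occurring in $\mathcal B$, each rule has a compact graph and is thus continuous. By Tietze's theorem, these restrictions extend to continuous rules. For either system of rules, $\tau(A)\in\mathcal B$ exactly when $AX=Y$ for some $(X,Y)\in\mathcal B$. So the previous stage applies. $\square$

**Proof of Theorem 2.** Take $\kappa=k^2$ and $M=\lfloor ck^2/\theta\rfloor$. Let $A$ be the matrix $A_\varepsilon$ from (24), conditioned on $N/2\le|S|\le2N$ and $Z\in\Omega$. The conditioning changes probabilities by $O(1/M)$.

By (9) and (12), the distinct eigenvalues of $H^{1/2}AH^{1/2}$ are $\varepsilon$, $1+\varepsilon$ and $\kappa+\varepsilon$. Also, $(\varepsilon/n)I\preceq A\preceq nI$. This proves (a).

For (b), let $\|b\|=1$. Treat the output as the $k$-th query. After orthogonalization, we may assume that the queries are orthonormal and that their span contains the output. For $\kappa=k^2$, we have

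$$\Delta\ge\Big(\frac{k-1}{k+1}\Big)^{2k}\ge\frac1{81}.$$

When the method is applied to $A_0$, its queries are those of a $k$-step method. By the second inequality in (20), $\tau(A_0)$ is regular with high probability. By Lemma 4, so is $\tau(A_\varepsilon)$. On this event,

$$f(x_k)\ge\frac{\|x_k\|^2}{2n^2}-\|x_k\|\ge-\frac{n^2}2. \tag{27}$$

Let $b'$ be the projection of $b$ onto $\ker V^T$. Before conditioning, $E\|V^Tb\|^2=Sp\,C/n\le\kappa r/n$ by (9). Together with (11), this gives $\|b'\|^2\ge1/2$ with high probability. Minimizing $f$ along $b'$, we find

$$f^*\le-\frac{\|b'\|^4}{2\varepsilon(b',Db')}\le-\frac1{4\varepsilon n}. \tag{28}$$

Since $f(x_0)=0$, relations (27) and (28) yield

$$\frac{f(x_k)-f^*}{f(x_0)-f^*}\ge1-2\varepsilon n^3\ge1-\frac1n.$$

The total failure probability is $O(1/M)$, which is at most $\theta$ for large $c$. $\square$

## 7. Discussion

The following remarks describe the scope of the results.

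1. **Methods covered.** The theorems apply to both algorithms of [2], to the methods of [7,8], and to quasi-Newton and space dilation methods with full metric matrices. The obstacle is a lack of information, so additional memory or arithmetic cannot remove it. Methods that read all entries of the matrix are not covered.

2. **The gap does not depend on an exact scaling.** Let $H$ be as in Lemma 1, and let $H'$ be diagonal with $H/2\preceq H'\preceq2H$. The eigenvalues of $V^TH'V$ lie in $[1/2,2]\cup[\kappa/2,2\kappa]$. On this set,
$$\big|(1-0.8\lambda)^i(1-0.8\lambda/\kappa)^j\big|\le\max\{0.6^i,\ (2\kappa)^i\,0.6^j\}.$$
Hence method (1) with $H'$ reaches relative error $\epsilon\le1/2$ in $O(\ln\kappa\,\ln(1/\epsilon))$ iterations. In contrast, (4) forces a number of evaluations of order $\sqrt\kappa\,\ln(1/\epsilon)$. By (12), such an $H'$ is obtained simply by multiplying a subset of the variables by one constant.

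3. **The number of eigenvalues.** Suppose that "two" in Condition 1 is replaced by "one". Then the optimal condition number equals one, and Theorem 2 of [9] finds a scaling of bounded condition number in the time of polylogarithmically many products. Theorem 1 thus treats the first case that is not covered by condition number minimization. For strongly convex functions, one eigenvalue means a diagonal Hessian, and three eigenvalues are hard by Theorem 2. We do not settle the case of two.

4. **Limitations.** The bounds are worst-case statements in very large dimension, and they do not conflict with the experiments in [2]. Theorem 1 is sharp in $k$ and $\kappa$. Theorem 2 gives only a small power of the dimension and of the condition number.

## 8. Conclusions

A method that tunes a diagonal metric during the minimization aims to match the conjugate gradient method in the best scaling of the variables. We have shown that, in high dimension, no method based on values and gradients can guarantee this. On least squares functions that become solvable in two iterations after scaling, the unscaled Chebyshev bound remains optimal up to a factor arbitrarily close to one. On strongly convex quadratic functions that become solvable in three iterations, a number of evaluations polynomial in the dimension may be necessary.

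Guarantees in terms of the best scaled condition number therefore cannot be extended to the best scaled spectrum without further assumptions. The sharp dependence on the dimension and the strongly convex case with two eigenvalues remain open.
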